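# Random Masking Ratios Beat Fixed Ones by a Polynomial Factor: Learning a Skewed Feature with a Single-Unit Masked Autoencoder

Claude

*Autonomous unpublished manuscript*

## Abstract

Drawing the masking ratio at random (R²MAE) improves mask-based pretraining in experiments. We show that, when a network must learn a nonlinear feature, it can change the exponent of the sample complexity. Our data are Gaussian except along one delocalized direction in $\mathbb R^d$. Our learner is a tied-weight autoencoder with one normalized, centered unit. It is trained from small initialization by online SGD, with several masks per sample and an independent ratio for each mask. Within explicit ranges of ratios and step sizes, we determine the sample complexity, up to a factor $d^\varepsilon$, as a function of the law of the ratio. For ReLU and a skewed feature, every fixed ratio and every uniform law in these ranges needs about $d^2$ samples, even with polynomially many masks per sample. A heavy-tailed law with about $d$ masks per sample needs about $d^{3/2}$, the conjectured limit for polynomial-time algorithms. More generally, for a mask budget between $d^\delta$ and $d^{1-\delta}$, one law is nearly optimal among those we cover, for all features of odd order and all activations whose matching Hermite coefficient is nonzero.

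## 1 Introduction

Predicting hidden tokens from visible ones is a standard way to learn representations of text, images and biological data [1–3]. Its main hyperparameter is the masking ratio, whose best value changes with the domain, the model and the task [3, 4]. Dong, Wang and Kluger [1] reproduced much of this behavior with ridge-less linear regression. They also proposed *Randomly Random Mask AutoEncoding* (R²MAE), which samples the ratio uniformly from an interval. It often did slightly better than the best fixed ratio, an observation they left to future theory. Two questions follow:

- (**Size of the gain**) Is a random ratio only a convenient substitute for tuning, or can it learn a feature that a tuned fixed ratio misses entirely?
- (**Choice of the law**) How should the ratio be distributed, and can one distribution serve different features and activations?

Linear regression has no hidden representation to learn, so we study these questions in a nonlinear model. A feature has *order* $k\ge3$ if its first non-Gaussian moment is the $k$-th. An activation has *rank* $r$ if its first nonzero Hermite coefficient is the $r$-th. Each sample receives $K$ masks, and $q$ denotes one minus the masking ratio.

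All results concern the single-unit model of Section 3.1 and the masking laws of Definition 1. Lower bounds cover deterministic step sizes below an explicit cap. Up to arbitrarily small powers of $d$, our contributions are as follows.

1. We prove that SGD needs
$$n_\star=d^{k-1}\,\frac{(\mathbb E q^{r/2})^2+1/K}{\bar q}$$
samples, where $\bar q$ is an explicit power mean of $q$. This many samples suffice when $q\le d^{-\delta}$ (Theorem 1).
2. For odd $k$ and $d^\delta\le K\le d^{1-\delta}$, we give one heavy-tailed law that attains the best exponent without knowledge of $k$ or of the activation. It saves a factor $K^{1/r-1/(k-1)}$ over the best fixed ratio (Theorem 2).
3. For $k=3$ and ReLU, GELU, SiLU or softplus, this law lowers the sample complexity from $d^2$ to $d^{3/2}$. Uniform laws stay at $d^2$ (Corollary 2).
4. For even $k$, or for $r=k-1$, randomization does not lower $n_\star$ among laws with $q\ge d^{\delta-1/2}$ (Corollary 3).

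## 2 Related works

**Masking ratios in practice.** Wettig et al. [4] measured how the best ratio depends on model size, and Ankner et al. [5] lowered the ratio during training. Baevski et al. [6] use several masks of each sample within one update, as we do. The proposal to randomize the ratio for representation learning that we study is from [1].

**Feature learning by SGD in high dimensions.** Ben Arous, Gheissari and Jagannath [7] showed that online SGD needs about $d^{k-1}$ samples to find a direction with information exponent $k\ge 3$. We follow their separation of drift and martingale terms. Damian et al. [8] reached $d^{k/2}$ by averaging the loss over perturbed weights, building on work on tensor PCA [9–11]. Their idea that averaging can reduce noise faster than signal underlies our analysis, because a mask also perturbs the weights.

That rate requires an activation whose low-degree Hermite components vanish. Ricci, Bardone and Goldt [12] found the same requirement for smoothing in independent component analysis. Other routes to such rates use a designed gradient oracle [13] or Langevin dynamics with iterate averaging [14]. We keep a standard activation, centered but with its linear component intact, and obtain the gain by mixing perturbation strengths. The mix of many cheap views with a few expensive ones resembles randomized multilevel Monte Carlo [15].

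**Theories of mask pretraining.** Masking has been studied through augmentation graphs [16], latent hierarchies [17] and linear regression [1, 18]. Huang and Mirzasoleiman [19] optimize an interval of uniformly drawn ratios for parity learning. The closest model to ours is that of Medina Moreira, Bardone and Zdeborová [20], which is also a tied single-unit autoencoder with $K$ masks per sample. They treat a covariance spike, a fixed ratio and a number of samples proportional to $d$. Our feature leaves no trace in the covariance, and our subject is the law of the ratio.

## 3 A theoretical framework for mask-based feature learning

Let $G\sim\mathcal N(0,1)$, and let $h_\ell$ be the orthonormal Hermite polynomials. For $S\subseteq[d]$, the vector $w_S$ equals $w$ on $S$ and zero elsewhere. We fix $k\ge3$, $B\ge1$, $\delta\in(0,1/4)$ and the functions $\Lambda,\sigma$ below. All other objects may depend on $d$, which tends to infinity.

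### 3.1 Reduced nonlinear model

**Assumption 1 (Hidden feature of order $k$).** The unit vector $v$ satisfies $B^{-1}\le\sqrt d\,|v_j|\le B$ for all $j$. A sample $x$ has density $\Lambda(\langle v,x\rangle)$ with respect to $\mathcal N(0,I_d)$, where $B^{-1}\le\Lambda\le B$. The coefficients $\lambda_\ell=\mathbb E[\Lambda(G)h_\ell(G)]$ satisfy $\lambda_1=\dots=\lambda_{k-1}=0\ne\lambda_k$.

This is the model of non-Gaussian component analysis [21]. The data have mean zero and identity covariance. The case $k=3$ means that the feature $\langle v,x\rangle$ is skewed.

**Assumption 2 (Centered activation).** The function $\sigma$ is locally Lipschitz, and $|\sigma'(y)|\le B(1+|y|)^B$ almost everywhere. The coefficients $a_\ell=\mathbb E[\sigma(G)h_\ell(G)]$ satisfy $a_0=0$ and $a_{k-1}\neq0$. If $k$ is even, then $a_{k-1}\lambda_k>0$.

The rank of $\sigma$ is $r=\min\{\ell:a_\ell\ne0\}\le k-1$. For example, ReLU minus its Gaussian mean has $r=1$ and satisfies Assumption 2 for every odd $k$.

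A *view* is drawn by sampling $q$ from a law $\pi$, and then placing each coordinate in the visible set $S$ independently with probability $q$. Its masking ratio is $p=1-q$. The loss is the squared error on the hidden coordinates:
$$
\mathcal L(\theta;x,S)=\frac12\sum_{j\notin S}\Big(x_j-\theta_j\,\sigma\Big(\frac{\langle\theta_S,x\rangle}{\|\theta_S\|}\Big)\Big)^2 .
$$
We set it to zero if $\theta_S=0$. The initial point $\theta_0$ is uniform on $\{\pm\alpha\}^d$, with $0<\alpha\le d^{-5k}$. Each step uses one fresh sample and $K\le d^B$ independent views:
$$
\theta_{t+1}=\theta_t-\frac{\alpha\eta_t}{K}\sum_{i=1}^K\nabla \mathcal L(\theta_t;x_t,S_{t,i}).
$$
Thus $t$ counts both steps and samples.

**Test risk and linear probing.** As in [1], we evaluate on unmasked inputs. The risk of the best linear probe of the feature from the pre-activation is
$$
\mathcal R(\theta)=\min_{c\in\mathbb R}\mathbb E\big(c\langle\theta,x\rangle-\langle v,x\rangle\big)^2=1-\frac{\langle\theta,v\rangle^2}{\|\theta\|^2}.
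$$
The null predictor has risk one.

**Relation with practical training.** Dividing by $\|\theta_S\|$ is batch normalization with population statistics for a given mask. Centering removes the unit's mean output on Gaussian input. In R²MAE a sample meets independent ratios in different epochs, whereas our model gathers these views into one update.

### 3.2 General masking laws

Write $Q_\ell=\mathbb E_\pi q^{\ell/2}$, and define
$$
\tau^2=Q_r^2+\frac1K,\qquad
\bar q=\begin{cases}Q_{k-1}^{2/(k-1)},&k\text{ odd},\\ Q_1^2,&k\text{ even},\end{cases}\qquad
n_\star=\frac{d^{k-1}\tau^2}{\bar q}.
$$

**Definition 1 (Admissible law).** A law $\pi$ on $[d^{\delta-1},1-\delta]$ is *admissible* if at least one of the following holds:

- **(A)** $k$ is odd and $Q_1\le\tau\log^2d$;
- **(B)** $q\ge d^{\delta-1/2}$ almost surely.

For odd $k$ and $r=1$, every law on this interval is admissible. Our cap on step sizes is $\eta_{\max}=\min\{d^{-\delta},Kd^{-1/2}\}$.

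**Theorem 1 (Sample complexity).** *Let Assumptions 1 and 2 hold, let $\pi$ be admissible, and fix $\varepsilon\in(0,1)$.*

*(a) For any deterministic step sizes $\eta_t\in[0,\eta_{\max}]$, with probability $1-d^{-\omega(1)}$,*
$$\mathcal R(\theta_t)\ge1-d^{-\delta/2}\qquad\text{for all }t\le d^{-\varepsilon}n_\star .$$

*(b) Suppose also that $q\le d^{-\delta}$ almost surely. The constant step size $\eta=d^{-2\varepsilon/3}/(\tau\sqrt{n_\star})$ is at most $\eta_{\max}$. With this step size, for some constant $c>0$ and with probability $1-o(1)$,*
$$\mathcal R(\theta_T)\le d^{-c}\qquad\text{at }T=\lceil d^{\varepsilon}n_\star\rceil .$$

The proof is in Appendices A.1–A.3. We say that SGD *fails up to $n$* if the conclusion of (a) holds for all $t\le n$, for every such sequence of step sizes. It *succeeds within $n$* if the conclusion of (b) holds for some constant step size at most $\eta_{\max}$ and some deterministic $T\le n$.

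Here is the intuition for odd $k$. Suppose the weights have correlation $m$ with $v$. The masked weights then have correlation about $\sqrt q\,m+G/\sqrt d$, so the gradient signal has order $d^{-(k-1)/2}+Q_{k-1}m^{k-1}$. The first term comes from the randomness of the mask. Every view supplies it, however few tokens it shows, and it starts the learning. The second term is the feedback that completes the learning, and it favors views with many tokens.

The gradient noise has order $\tau$, which involves the lower moment $Q_r$. A fixed ratio ties the two moments together through $Q_{k-1}=Q_r^{(k-1)/r}$. A heavy-tailed ratio can make them nearly equal, which gives more feedback at the same noise.

### 3.3 Fixed masking ratios

**Corollary 1 (Fixed ratio).** *Let Assumptions 1 and 2 hold, and let $\pi$ be an admissible point mass at $q$. Then*
$$
n_\star=d^{k-1}\Big(q^{r-1}+\frac1{Kq}\Big)\ge d^{k-1}K^{-(r-1)/r},
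$$
*and SGD fails up to $d^{k-1-\delta}K^{-(r-1)/r}$.*

For $r\ge2$, the formula has a sweet spot at $1-p\asymp K^{-1/r}$, so more masks favor a higher masking ratio. For $r=k-1$, $q=d^{\delta-1/2}$ and $K\ge q^{-r}$, it gives $n_\star\asymp d^{k/2+(k-2)\delta}$. This agrees with the smoothing rate of [8, 12]. For $r=1$, however, no admissible fixed ratio improves on the exponent $k-1$, whatever the value of $K$.

## 4 R²MAE with a heavy-tailed ratio

For $d^\delta\le K\le d^{1-\delta}$, let $\pi_K$ be the following law:

> *For each mask, draw $U\sim\mathcal U(0,1)$ and keep each token with probability $q=\min\{1/(KU^2),\,d^{-\delta}\}$.*

Most views show about $d/K$ tokens, and a few show many more. The law depends on neither $\Lambda$, $k$ nor $\sigma$.

### 4.1 One law is nearly optimal for all odd orders

**Theorem 2 (Near-optimality of $\pi_K$).** *Let Assumptions 1 and 2 hold with $k$ odd, and let $d^\delta\le K\le d^{1-\delta}$. Put $n_K=d^{k-1}K^{-(k-2)/(k-1)}$.*

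*(a) With $\pi_K$, SGD succeeds within $d^{2\delta}n_K$.*

*(b) With any admissible law, SGD fails up to $d^{-\delta}n_K$.*

*(c) With any admissible fixed ratio, SGD fails up to $d^{-\delta}K^{1/r-1/(k-1)}\,n_K$.*

*If $r=1$ or $K\le d^{1/2-\delta}$, then every fixed $q\in[d^{\delta-1},1-\delta]$ is admissible.*

Take $K$ to be a fixed power of $d$, and take $\delta$ small. The gap between (a) and (c) is then polynomial whenever $r<k-1$.

The extra masks are cheap for the encoder. In (a) it reads at most $d^{k+2\delta}K^{-(k-3)/(2k-2)}$ visible tokens in expectation. An admissible fixed ratio, with any allowed number of masks, is still failing after about $d^{k-\delta}$ tokens (Appendix A.4).

### 4.2 Standard activations and skewed features

ReLU, GELU, SiLU and softplus each have odd part $y/2$ and an even part that increases with $|y|$. After centering, each therefore has $a_1>0$ and $a_2>0$.

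**Corollary 2 (From $d^2$ to $d^{3/2}$).** *Let Assumptions 1 and 2 hold with $k=3$ and $a_1\ne0$.*

*(a) If $q$ is fixed in $[d^{\delta-1},1-\delta]$, or uniform on any subinterval, then for every $K\le d^B$ SGD fails up to $d^{2-\delta}$.*

*(b) With $K=\lfloor d^{1-\delta}\rfloor$ and the law $\pi_K$, SGD succeeds within $d^{3/2+3\delta}$.*

For small $\delta$ and a sample budget between these two values, the heavy-tailed law has risk $o(1)$ while the alternatives have risk $1-o(1)$. Statistical-query and low-degree lower bounds suggest that polynomial-time algorithms need about $d^{k/2}$ samples for this data model [22, 23]. The exponent $3/2$ is therefore conjecturally optimal. Our proofs do not use these bounds.

### 4.3 When randomization does not help

**Corollary 3.** *Let Assumptions 1 and 2 hold, and suppose that $k$ is even or $r=k-1$. For every admissible law satisfying (B), the point mass at $\bar q$ also satisfies (B), and its value of $n_\star$ is no larger.*

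## 5 Conclusions

We determined how the law of the masking ratio controls feature learning by SGD in a single-unit masked autoencoder. Signal and noise depend on different moments of the visible fraction. For features of odd order and activations of rank below $k-1$, a heavy-tailed law exploits this difference and beats fixed ratios polynomially. This supports the principle behind R²MAE, and it suggests trying laws other than the uniform one.

**Limitations.** We treat one unit, one delocalized feature and one pass over the data. The analysis uses centering, normalization and small initialization. The upper bound needs $q\le d^{-\delta}$, and its step size depends on $k$ and $r$. The lower bound does not cover steps above $\eta_{\max}$, adaptive optimizers, or ratios that change over time. The results concern exponents and do not predict numerical values such as 15% or 75%.

## A Additional theoretical results and proofs

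Throughout, $d$ is large, and the constants $c,C>0$ depend only on $k,B,\delta,\varepsilon,\Lambda,\sigma$. We write $a\lesssim b$ for $a\le(\log d)^Cb$, and $\tilde O(a)$ for a quantity of absolute value at most $d^{o(1)}a$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $d^{-\omega(1)}$. We take unions of polynomially many such failures without comment. The symbol $\mathbb E_0$ denotes expectation under $x\sim\mathcal N(0,I_d)$.

Freedman's inequality [24] concerns a martingale that starts at zero, has increments bounded by $b$, and has conditional variances summing to at most $V$. It states that the martingale exceeds $a$ in absolute value with probability at most $2\exp(-a^2/(2V+2ab/3))$. Hence w.o.p. its absolute value is at most
$$(\sqrt V+b)\log^2d.\tag{1}$$

Put $W=\theta/\alpha$, $w=W/\|W\|$, $m=\langle w,v\rangle$ and $L=\exp(\sqrt{\log d})$. Call $W\ne0$ *flat* if $\|w\|_\infty\le L/\sqrt d$. The number $L$ is $d^{o(1)}$ and exceeds every fixed power of $\log d$. Bounds written with $C$ or $\lesssim$ hide no factor of $L$, which lets us propagate flatness.

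For flat $W$, call a view $(q,S)$ *good* if both of the following hold:

- each of $\|w_S\|^2/q$, $\|v_S\|^2/q$ and $|S|/(qd)$ is within $L^2/\sqrt{qd}$ of one;
- $|\langle w_S,v\rangle-qm|\le L\sqrt{q/d}$.

Since $qd\ge d^\delta$, (1) shows that a view is good w.o.p., uniformly in $q$. This remains true given $j\in S$ or given $j\notin S$, because both events have probability at least $1/d$.

For a view, write $u=w_S/\|w_S\|$, $b=w_{S^c}$ and $y=\langle u,x\rangle$. Let $f_S(W)=\langle W_{S^c},x\rangle\sigma(y)$ and $g_S=\nabla f_S$. The gradient depends on $W$ only through $w$. For every vector $e$,
$$
\langle g_S,e\rangle=\langle e_{S^c},x\rangle\sigma(y)+\langle b,x\rangle\langle z,x\rangle\sigma'(y),\qquad z=\frac{e_S-\langle u,e\rangle u}{\|w_S\|}.\tag{2}
$$
The two summands are the *decoder term* and the *encoder term*. The vectors $u,b,z$ are mutually orthogonal. By Assumption 2 and dominated convergence, we may differentiate expectations of $f_S$ under the integral. Finally, set
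$$g^\circ=\frac1K\sum_{i=1}^K\mathbf 1\{\text{view }i\text{ is good}\}\,g_{S_i}.$$

### A.1 Statement and proof of technical lemmas

**Lemma 1 (Gaussian identities).** *Let $u,b,z$ be mutually orthogonal, and likewise $u',b',z'$. Suppose $\|u\|=\|u'\|=1$ and $R=\langle u,u'\rangle\in(-1,1)$. Put $y=\langle u,x\rangle$ and $y'=\langle u',x\rangle$. For $\phi,\tilde\phi\in L^2(\mathcal N(0,1))$ with Hermite coefficients $\phi_\ell,\tilde\phi_\ell$, let $\kappa(R)=\sum_\ell\phi_\ell\tilde\phi_\ell R^\ell$. Then*
$$\mathbb E_0[\langle b,x\rangle\phi(y)\tilde\phi(y')]=\langle b,u'\rangle\sum_\ell\sqrt{\ell+1}\,\phi_\ell\tilde\phi_{\ell+1}R^\ell,\tag{3}$$
$$\mathbb E_0[\langle b,x\rangle\phi(y)\langle b',x\rangle\tilde\phi(y')]=\langle b,b'\rangle\kappa(R)+\langle b,u'\rangle\langle u,b'\rangle\kappa'(R),\tag{4}$$
$$\mathbb E_0[\langle b,x\rangle\langle z,x\rangle\phi(y)\langle b',x\rangle\langle z',x\rangle\tilde\phi(y')]=P_1\kappa(R)+P_2\kappa'(R)+P_3\kappa''(R),\tag{5}$$
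*where*
$$
\begin{aligned}
P_1&=\langle b,b'\rangle\langle z,z'\rangle+\langle b,z'\rangle\langle z,b'\rangle,\\
P_2&=\langle z,u'\rangle\big(\langle b,b'\rangle\langle u,z'\rangle+\langle b,z'\rangle\langle u,b'\rangle\big)+\langle b,u'\rangle\big(\langle z,b'\rangle\langle u,z'\rangle+\langle z,z'\rangle\langle u,b'\rangle\big),\\
P_3&=\langle b,u'\rangle\langle z,u'\rangle\langle u,b'\rangle\langle u,z'\rangle .
\end{aligned}
$$

*Proof.* First let $\phi,\tilde\phi$ be polynomials. Remove the linear factors one at a time, using $\mathbb E_0[\langle a,x\rangle F]=\mathbb E_0[\partial_aF]$. By orthogonality, a derivative along an unprimed vector acts only on primed factors, and conversely. Then use $h_\ell'=\sqrt\ell\,h_{\ell-1}$ and $\mathbb E_0[h_\ell(y)h_n(y')]=\mathbf 1\{\ell=n\}R^\ell$, which give $\mathbb E_0[\phi^{(i)}(y)\tilde\phi^{(i)}(y')]=\kappa^{(i)}(R)$. This yields the three formulas.

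The unprimed linear factors are independent of $y$, and the primed ones are independent of $y'$. Both sides are therefore continuous in $(\phi,\tilde\phi)\in L^2\times L^2$, which gives the general case. ∎

**Lemma 2 (Truncation).** *Let $W$ be flat with $\|W\|\le d^{k+2}$. There is a function $g$ of the sample and the views such that w.o.p. the SGD step is $W\mapsto W+\eta_t g$. It satisfies $(\mathbb E\|g-g^\circ\|^2)^{1/2}\le2d^{-3k}$ and, almost surely,*
$$
|\langle g,v\rangle|+|\langle g,w\rangle|\lesssim1,\qquad\|g\|_\infty\lesssim1+\sqrt d/K,\qquad\|g\|^2\lesssim d .
$$

*Proof.* Let $\mathcal E$ be the event that all of the following hold:

- all $K$ views are good;
- for each view and each $e\in\{v,w,e_1,\dots,e_d\}$, every vector $a\in\{e,e_{S^c},u,b,z\}$ satisfies $|\langle a,x\rangle|\le\|a\|\log d$;
- for each $j$, $K^{-1}\sum_i\mathbf 1\{j\in S_i\}/\sqrt{q_i}\le 2(1+\sqrt d/K)\log^2d$.

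This event holds w.o.p. For the second item use $\Lambda\le B$. For the third use (1), since the summands are at most $\sqrt d$ and have second moment one.

On $\mathcal E$, (2) gives $|\langle g_S,e\rangle|\lesssim1+\|e_S\|/\sqrt q$ for each of these $e$. Hence $\|g_S\|^2\lesssim d+|S|/q\lesssim d$, and $g^\circ$ obeys the three bounds.

The true update direction on $\mathcal E$ is $g^\circ$ minus $\alpha$ times the average of $\nabla_W\frac12\|W_{S^c}\|^2\sigma(y)^2$. This gradient has norm $\lesssim\sqrt d\,\|W\|$, so the correction has norm at most $d^{-3k}$. Let $g$ be the true direction on $\mathcal E$, and zero elsewhere. Since $\mathbb E\|g^\circ\|^4\le d^C$, the Cauchy–Schwarz inequality makes the contribution of $\mathcal E^c$ negligible. ∎

All runs below have at most $d^{k+1}$ steps, because $n_\star\le d^k$. We analyze the process $W_{t+1}=W_t+\eta_tg_t$, stopped no later than its first non-flat iterate. It satisfies $\|W_t\|\le d^{k+2}$, and w.o.p. it agrees with SGD up to and including the stopping time. We write $\mathbb E_t$ for expectation given the past.

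For the next lemma, put $c_0=\sqrt k\,a_{k-1}\lambda_k$ and $\nu^2=d\sum_jw_j^2v_j^2\in[B^{-2},B^2]$. Define
$$
Z=\sqrt q\,m+\frac{\nu G}{\sqrt d},\qquad\omega=\sqrt q\,|m|+\frac1{\sqrt d},\qquad\vartheta=q+\frac1{\sqrt{qd}}+\omega,
$$
$$
A_1=c_0\,\mathbb E_\pi\mathbb E_GZ^{k-1},\qquad A_2=c_0(k-1)\,\mathbb E_\pi\big[\sqrt q\,m\,\mathbb E_GZ^{k-2}\big].
$$

**Lemma 3 (Mean gradient).** *Under the hypotheses of Lemma 2,*
$$
\mathbb Eg=(A_1+A_2)v-(k-1)mA_1w+\xi,\qquad\|\xi\|_\infty\le d^{-1/2+o(1)}\,\mathbb E_\pi[\vartheta\omega^{k-1}].
$$

*Proof.* Since $\vartheta\omega^{k-1}\ge d^{-k/2}$, we may replace $g$ by $g^\circ$. It then suffices to treat one view with $q$ fixed. Let $\rho=\langle u,v\rangle$. On a good view, $|\rho|\le\|v_S\|\le\sqrt{1-\delta/2}$. By (3),
$$
\mathbb E_xf_S=\langle W_{S^c},v\rangle\psi(\rho),\qquad\psi(\rho)=\sum_{\ell\ge k-1}\sqrt{\ell+1}\,a_\ell\lambda_{\ell+1}\rho^\ell .
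$$
In this range, $\psi(\rho)=c_0\rho^{k-1}+O(|\rho|^k)$ and $\psi'(\rho)=c_0(k-1)\rho^{k-2}+O(|\rho|^{k-1})$.

Put $Y=\langle w_S,v\rangle/\sqrt q$. Differentiation gives
$$
\mathbb E_x(g_S)_j=\begin{cases}v_j\psi(\rho),&j\notin S,\\[2pt](m-\sqrt q\,Y)\,\psi'(\rho)\Big(\dfrac{v_j}{\|w_S\|}-\dfrac{\rho w_j}{\|w_S\|^2}\Big),&j\in S.\end{cases}
$$
On a good view, $Y=\tilde O(\omega)$ and $\rho=Y(1+\tilde O((qd)^{-1/2}))$. Multiply the two lines by their probabilities $1-q$ and $q$. Use $\sqrt q|m|\le\omega$ and $|v_j|+|w_j|=\tilde O(d^{-1/2})$. Up to errors $\tilde O(\vartheta\omega^{k-1}/\sqrt d)$, the results are respectively
$$
c_0v_jY^{k-1}\qquad\text{and}\qquad c_0(k-1)\,m\big(\sqrt q\,v_jY^{k-2}-w_jY^{k-1}\big).\tag{6}
$$

Now write $Y=\sqrt q\,m+\zeta/\sqrt d$, where
$$\zeta=\sum_i(\mathbf 1\{i\in S\}-q)\sqrt{d/q}\;w_iv_i .$$
The summands are independent, centered and bounded by $BL/\sqrt{qd}$. Their total variance is $(1-q)\nu^2$. For each fixed $\ell\ge3$, the $\ell$-th cumulant of $\zeta$ is therefore $\tilde O((qd)^{-1/2})$. It follows that $\mathbb E\zeta^\ell=\mathbb E(\nu G)^\ell+\tilde O(\vartheta)$ for every fixed $\ell$.

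Fixing whether $j\in S$ moves $\zeta$ by at most $BL/\sqrt{qd}$. Removing bad views has a negligible effect, since $|Y|\le\sqrt d$. So under either conditioning,
$$\mathbb E[\mathbf 1\{\text{good}\}Y^\ell]=\mathbb E_GZ^\ell+\tilde O(\vartheta\omega^\ell).$$
Substitute this in (6) and average over $q$. ∎

**Lemma 4 (Gradient noise).** *Let $\pi$ be admissible. Under the hypotheses of Lemma 2,*
$$
\mathbb E\langle g,e\rangle^2\lesssim\tau^2\quad\text{for }e\in\{v,w,e_1,\dots,e_d\},\qquad\text{and}\qquad\mathbb E\|g\|^2\ge c\,d\tau^2 .
$$

*Proof.* Since $\tau^2\ge d^{1-k}$, we may replace $g$ by $g^\circ$. Since $B^{-1}\le\Lambda\le B$, we may take $x$ Gaussian. In this proof, averages over views include the indicator that the views are good. Let $\bar g=\mathbb E_{q,S}\,g_S$, a function of $x$. Independence of the views gives
$$
\mathbb E\langle g^\circ,e\rangle^2=\frac1K\,\mathbb E_{q,S}\mathbb E_0\langle g_S,e\rangle^2+\Big(1-\frac1K\Big)\mathbb E_0\langle\bar g,e\rangle^2 .\tag{7}
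$$

*Upper bound.* By (2), $\mathbb E_0\langle g_S,e\rangle^2\le C(1+\|e_S\|^2/q)$. The first term of (7) is therefore at most $C/K$.

Let $s=r$ if (B) holds, and $s=1$ otherwise. Admissibility gives $Q_s\lesssim\tau$, so it suffices to show $\mathbb E_0\langle\bar g,e\rangle^2\le CQ_s^2$.

Take two independent views, marking the second with primes. Let $\Gamma_{\rm dec}$ be the $\mathbb E_0$-inner product of their decoder terms, and $\Gamma_{\rm enc}$ that of their encoder terms. Then $\mathbb E_0\langle\bar g,e\rangle^2\le2\mathbb E[\Gamma_{\rm dec}+\Gamma_{\rm enc}]$. Fix $q,q'$ and put $\chi=\sqrt{qq'}$. Since $\chi^s$ has mean $Q_s^2$, it suffices to prove
$$\mathbb E_{S,S'}\big[|\Gamma_{\rm dec}|+|\Gamma_{\rm enc}|\big]\le C\chi^s.\tag{8}$$

Let $R=\langle u,u'\rangle$ and $D=(\|w_{S\cap S'}\|^2+\|v_{S\cap S'}\|^2)/\chi$. Then $\mathbb ED\le2\chi$, and $0\le R\le2D\le C$ for good views. By (1), w.o.p. each of the two squared norms in $D$ is at most $(1+\delta/4)\chi^2+L^3/d$. We discard the other pairs, on which $|\Gamma_{\rm dec}|+|\Gamma_{\rm enc}|\le Cd$.

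On the remaining pairs $R\le1-\delta/2$, and under (B) also $D\le C\chi$. With $\kappa(R)=\sum_\ell a_\ell^2R^\ell$, this gives
$$
\kappa(R)\le CD^s,\qquad\mathbb ED^s\le C\chi^s,\qquad\kappa^{(i)}(R)\le C\chi^{\max(s-i,0)}\quad(i=1,2,3).
$$
We also have $|\langle b,b'\rangle|\le1$, $|\langle b,u'\rangle|\le\|w_{S'}\|\le C\sqrt{q'}$ and $|\langle u,b'\rangle|\le C\sqrt q$.

By (4),
$$|\Gamma_{\rm dec}|\le\kappa(R)+|\langle e_{S^c},u'\rangle\langle u,e_{S'^c}\rangle|\,\kappa'(R).$$
The product of inner products is zero for $e=e_j$, and is $O(\chi)$ for $e\in\{v,w\}$. This proves the decoder part of (8).

By (5) with $\phi=\tilde\phi=\sigma'$, we have $\Gamma_{\rm enc}=\sum_{i=1}^3P_i\kappa^{(i)}(R)$. There are three cases.

*Case $e=w$.* Here $z=0$, so $\Gamma_{\rm enc}=0$.

*Case $e=v$.* Here $\|z\|\le C$ and $|z_i|+|u_i|\le C(|v_i|+|w_i|)/\sqrt q$. Both $z$ and $u$ are supported in $S$. Hence $\langle z,z'\rangle$, $\langle z,u'\rangle$ and $\langle u,z'\rangle$ are $O(D)$, while $\langle b,z'\rangle=O(\sqrt{q'})$ and $\langle z,b'\rangle=O(\sqrt q)$. It follows that $|P_i|\le C(D+\chi)^i$. Under (B) this gives $|\Gamma_{\rm enc}|\le C\chi^r$. Otherwise it gives $|\Gamma_{\rm enc}|\le C(D+\chi)$, which has mean $O(\chi)$.

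*Case $e=e_j$.* Here $\Gamma_{\rm enc}=0$ unless $j\in S\cap S'$, an event of probability $\chi^2$. The Cauchy–Schwarz inequality gives $|\Gamma_{\rm enc}|\le C\|z\|\|z'\|\le C/\chi$, which suffices if $s=1$.

Under (B), flatness gives $|u_j|\le2L/\sqrt{qd}\le\sqrt q$, and likewise $|u'_j|\le\sqrt{q'}$. Replace $z,z'$ by $e_j-u_ju$ and $e_j-u_j'u'$, which extracts a factor $O(1/\chi)$ from each $P_i$. Every inner product with $u'$ is now $O(\sqrt{q'})$, every inner product with $u$ is $O(\sqrt q)$, and the others are $O(1)$. Each term of $P_i$ has $i-1$ factors of each of the first two kinds. So $|P_i|\le C\chi^{i-2}$ and $|\Gamma_{\rm enc}|\le C\chi^{r-2}$. Multiplying by $\chi^2$ completes (8).

*Lower bound.* A good view hides at least $\delta d/2$ coordinates, and on these $(g_S)_j=x_j\sigma(y)$. Summing (7) over coordinates gives $\mathbb E\|g^\circ\|^2\ge cd/K$. Jensen's inequality gives $\mathbb E\|g^\circ\|^2\ge\mathbb E_0\|\bar g\|^2$. It remains to show $\mathbb E_0\bar g_j^2\ge cQ_r^2$ for each $j$.

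Let $\hat w$ be the unit vector along $w-w_je_j$. Put $F=x_jh_r(\langle\hat w,x\rangle)$, so that $\mathbb E_0F^2=1$. If $j\notin S$, then
$$a_r^{-1}\mathbb E_0[(g_S)_jF]=\langle u,\hat w\rangle^r\ge\|w_S\|^r\ge cq^{r/2}.$$
If $j\in S$, keep $F$ fixed and replace $w_j$ in $f_S(w)$ by a variable $t$. Put $N=\|w_{S\setminus\{j\}}\|$. Identity (4) gives
$$a_r^{-1}\mathbb E_0[f_SF]=r\langle b,\hat w\rangle\,u_j\langle u,\hat w\rangle^{r-1}=C'\,t\,(N^2+t^2)^{-r/2},$$
where $C'\ge0$ does not depend on $t$. The derivative at $t=w_j$ is nonnegative, because $(r-1)w_j^2\le rL^2/d\le N^2$ on a good view. So $a_r^{-1}\mathbb E_0[(g_S)_jF]\ge0$ in this case.

Given $q$, the event $j\notin S$ has probability at least $\delta$. Hence $a_r^{-1}\mathbb E_0[\bar g_jF]\ge cQ_r$, and the Cauchy–Schwarz inequality finishes the proof. ∎

### A.2 Proof of Theorem 1(a)

Let $m_\star=L/\sqrt{\bar qd}$ for odd $k$, and $m_\star=L/\sqrt d$ for even $k$. In both cases $L/\sqrt d\le m_\star\le d^{-\delta/4}$.

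*Step 1: the drift is small.* We claim that for flat $W$ with $|m|\le m_\star$,
$$\|\mathbb Eg\|_\infty\le d^{o(1)}\,m_\star\tau/\sqrt{n_\star}.\tag{9}$$
Note that $\tau/\sqrt{n_\star}=\sqrt{\bar q}\,d^{-(k-1)/2}$.

For odd $k$, we have $\vartheta\le4$ and
$$|A_1|+|A_2|\le C\,\mathbb E_\pi\omega^{k-1}\le C\big(Q_{k-1}m_\star^{k-1}+d^{-(k-1)/2}\big)\le d^{-(k-1)/2+o(1)} .$$
Lemma 3 then gives $\|\mathbb Eg\|_\infty\le d^{-k/2+o(1)}$, which is (9).

For even $k$, condition (B) holds. Thus $\omega\le2L/\sqrt d$ and $\vartheta\le3\sqrt q$. Since $k-1$ is odd, $|\mathbb E_GZ^{k-1}|\le C\sqrt q\,|m|\,\omega^{k-2}$. So $A_1$, $A_2$ and $\mathbb E_\pi[\vartheta\omega^{k-1}]$ are all $\tilde O(Q_1d^{-(k-1)/2})$. Lemma 3 again gives (9).

*Step 2: coordinates and overlap.* Stop the process at the first time $t^\circ$ when $W_t$ is not flat or $|m_t|>m_\star$. By (1), w.o.p. $|\langle W_0,v\rangle|\lesssim1$, so $t^\circ\ge1$. Put $V_t=1+\tau^2\sum_{i<t}\eta_i^2$.

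The following bounds hold w.o.p. for all $t\le\min(t^\circ,d^{-\varepsilon}n_\star)$. Since $\sum_{i<t}\eta_i\le\sqrt{tV_t}/\tau$, (9) gives
$$\sum_{i<t}\eta_i\|\mathbb E_ig_i\|_\infty\le d^{-\varepsilon/3}m_\star\sqrt{V_t}.\tag{10}$$
By Lemma 2 and the cap on step sizes, $\eta_i|\langle g_i,e\rangle|\lesssim1$ for $e\in\{v,w_i,e_1,\dots,e_d\}$. Lemma 4, (1) and (10) then yield
$$
\|W_t\|_\infty\lesssim\sqrt{V_t},\qquad|\langle W_t,v\rangle|\lesssim\sqrt{V_t}+d^{-\varepsilon/3}m_\star\sqrt{dV_t}.\tag{11}
$$

*Step 3: the norm.* Expand
$$
\|W_t\|^2=d+2\sum_{i<t}\eta_i\|W_i\|\langle w_i,g_i\rangle+\sum_{i<t}\eta_i^2\|g_i\|^2 .
$$
By (11), we may replace $\|W_i\|$ in the first sum by the predictable quantity $\min(\|W_i\|,L\sqrt{dV_t})$. The martingale part of that sum is then $\lesssim L\sqrt d\,V_t$ in absolute value. By (10), its drift is at most $Ld^{1-\varepsilon/3}V_t$ in absolute value. Both are $o(dV_t)$.

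The terms of the second sum lie in $[0,d^{1-\delta}]$. By Lemma 4, their conditional means sum to at least $cd(V_t-1)$, and their conditional variances sum to $\lesssim d^{2-\delta}V_t$. By (1), the fluctuation of this sum is $o(dV_t)$. Therefore $\|W_t\|^2\ge c\,dV_t$.

Combining this with (11) gives $\|w_t\|_\infty\lesssim d^{-1/2}$ and $|m_t|\lesssim d^{-1/2}+d^{-\varepsilon/3}m_\star$. So $W_t$ is flat and $|m_t|<m_\star$, which means $t\ne t^\circ$. Hence $t^\circ>d^{-\varepsilon}n_\star$, and $\mathcal R(\theta_t)\ge1-m_\star^2\ge1-d^{-\delta/2}$ throughout. ∎

### A.3 Proof of Theorem 1(b)

*Step 0: step size and signs.* We have
$$\frac1{\tau\sqrt{n_\star}}=\frac{\sqrt{\bar q}}{\tau^2d^{(k-1)/2}} .$$
This is at most $K/d$, because $\tau^2\ge1/K$. It is also at most $d^{-\delta}$. Indeed $\bar q\le d^{-\delta}$, while $\tau^2\ge d^{\delta-1}/\log^4d$ under (A) and $\tau^2\ge d^{\delta-(k-1)/2}$ under (B). So $\eta\le\eta_{\max}$.

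Replacing $(v,\Lambda(\cdot))$ by $(-v,\Lambda(-\,\cdot))$ preserves the data law and multiplies $c_0$ by $(-1)^k$. For odd $k$ we use this to make $c_0>0$. For even $k$, Assumption 2 already gives $c_0>0$.

Put $M_t=\langle W_t,v\rangle$. By the central limit theorem, $1/\log d\le|M_0|\le\log d$ with probability $1-o(1)$. Condition on such a $W_0$. For even $k$, choose the sign of $v$ so that $M_0>0$.

Call $W$ *regular* if it is flat and if $m\ge-d^{-1/3}$ for odd $k$, or $m\ge1/(L\sqrt d)$ for even $k$.

*Step 1: the drift at regular points.* Since $q\le d^{-\delta}$, we have $\vartheta\le4d^{-\delta/2}$. Expanding the Gaussian moment gives
$$
\mathbb E_GZ^{k-1}\ge c\,\omega^{k-1}\quad(k\text{ odd}),\qquad\mathbb E_GZ^{k-1}\ge c\sqrt q\,m\,\omega^{k-2}\quad(k\text{ even}).\tag{12}
$$
For even $k$, (B) gives $q+2(qd)^{-1/2}\le3d^{-\delta/2}\sqrt q$, and regularity gives $d^{-1/2}\le Lm$. Together these imply $\vartheta\omega\le CLd^{-\delta/2}\sqrt q\,m$. For both parities, the error in Lemma 3 is therefore $\tilde O(d^{-1/2-\delta/2}A_1)$.

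When $m<0$, we also move the term $(k-1)mA_1w$ into the error. This yields
$$
\mathbb Eg=(A_1+A_2)v-(k-1)m_+A_1w+\xi,\qquad\|\xi\|_\infty\le d^{-1/2-\delta/3}A_1,\tag{13}
$$
where $m_+=\max(m,0)$.

Gaussian integration by parts gives
$$\mathbb E_GZ^{k-1}=\sqrt q\,m\,\mathbb E_GZ^{k-2}+(k-2)\frac{\nu^2}d\,\mathbb E_GZ^{k-3}.$$
Both summands are nonnegative at regular points, so $0\le A_2\le(k-1)A_1$. If $m\ge d^{-\delta/4}$, then $qm^2d\ge d^{\delta/2}$, and the second summand is an $O(d^{-\delta/2})$ fraction of the total. Otherwise $m^2\le d^{-\delta/2}$. In both cases $A_2\ge(k-1)(m^2-Cd^{-\delta/2})A_1$. By (13),
$$\tfrac12A_1\le\langle\mathbb Eg,v\rangle\le\|\mathbb Eg\|\le2kA_1.\tag{14}$$

*Step 2: the iterates stay regular.* Stop the process at its first non-regular time $t^\circ$. The initial point is regular. For $t\le\min(t^\circ,T)$, put
$$
N_t=\eta\sum_{i<t}(g_i-\mathbb E_ig_i),\qquad H_t=\eta\sum_{i<t}\langle\mathbb E_ig_i,v\rangle .
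$$
We have $\eta\tau\sqrt T\le2d^{-\varepsilon/6}$ and $\eta(1+\sqrt d/K)\le2d^{-2\varepsilon/3}$. Lemmas 2 and 4 and (1) show that, w.o.p. for all such $t$,
$$\|N_t\|_\infty\le d^{-\varepsilon/7},\qquad|M_t-M_0-H_t|\le d^{-\varepsilon/7}.\tag{15}$$
By (14), $H_t$ is nondecreasing and $\eta\sum_{i<t}A_{1,i}\le2H_t$, where $A_{1,i}$ is the value of $A_1$ at $W_i$.

If $H_t\le\sqrt d/(16k)$, then $\|W_t-W_0\|\le4kH_t+d^{1/2-\varepsilon/7}\le\sqrt d/2$. Otherwise $\|W_t\|\ge M_t\ge H_t/2$. In both cases,
$$\|W_t\|\ge c(\sqrt d+H_t).\tag{16}$$

Let $\Pi=I-vv^\top$, and note that $\|\Pi a\|_\infty\le(1+B)\|a\|_\infty$ for every $a$. By (13),
$$
\Pi W_{i+1}=(1-\beta_i)\Pi W_i+\eta\Pi\xi_i+\Pi(N_{i+1}-N_i),\qquad\beta_i=\frac{\eta(k-1)(m_i)_+A_{1,i}}{\|W_i\|}.
$$
Here $\beta_i\in[0,1]$, by (16) and $A_1\le C$.

Unroll this recursion. The weights $\prod_{i<l<t}(1-\beta_l)$ lie in $[0,1]$ and are nondecreasing in $i$. Summation by parts therefore bounds the noise contribution, on every sample path, by $2\max_{i\le t}\|\Pi N_i\|_\infty$. Put $c_1=\min(\varepsilon/7,\delta/3)$. For some $\gamma_t\in[0,1]$, we obtain
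$$\|\Pi W_t-\gamma_t\Pi W_0\|_\infty\le Cd^{-c_1}\big(1+H_t/\sqrt d\big).\tag{17}$$

Together with (15), this gives $\|W_t\|_\infty\le C(1+H_t/\sqrt d)$. By (16), $W_t$ is flat and $\|W_t\|\asymp\sqrt d+H_t$. For odd $k$, (15) gives $m_t\ge-C\log d/\sqrt d$. For even $k$, it gives
$$m_t\ge c\,\frac{1/\log d+H_t}{\sqrt d+H_t}\ge\frac c{\sqrt d\,\log d}.$$
So $W_t$ is regular, and $t^\circ>T$.

*Step 3: the overlap grows.* Put $I_t=\sqrt{\bar q}\,(1+H_t)$. We claim that
$$A_{1,t}\gtrsim d^{-(k-1)/2}I_t\qquad\text{whenever }H_t\le d^{(1+\delta)/2}.\tag{18}$$
Let $X=\sqrt{\bar qd}\,|m_t|$. By (12), $d^{(k-1)/2}A_{1,t}$ is at least $c(1+X^{k-1})$ for odd $k$. For even $k$ it is at least $c(X+X^{k-1})$, because $Q_{k-1}\ge Q_1^{k-1}$. Both expressions are at least $c\max(X,X^2)$.

If $k$ is odd and $H_t\le4\log d$, then $I_t\lesssim1$ and (18) follows. In all other cases, (15) and Step 2 give $m_t\gtrsim\min\{(1+H_t)/\sqrt d,\,1\}$. So $X\gtrsim\min(I_t,\sqrt{\bar qd})$, and hence $\max(X,X^2)\gtrsim\min(I_t,\bar qd)$. Since $\bar qd\ge d^\delta$, we have $I_t\le2\bar qd$ in the stated range. This proves (18).

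Now $\eta\sqrt{\bar q}\,d^{-(k-1)/2}=d^{-2\varepsilon/3}/n_\star$. As long as $H_t\le d^{(1+\delta)/2}$, (14) and (18) give
$$1+H_{t+1}\ge(1+H_t)\Big(1+\frac{d^{-2\varepsilon/3}}{n_\star(\log d)^C}\Big).$$
Over $T\ge d^\varepsilon n_\star$ steps, the product of these factors exceeds every power of $d$. Since $H_t$ is nondecreasing, it follows that $H_T>d^{(1+\delta)/2}$. By (16) and (17),
$$\mathcal R(\theta_T)=\frac{\|\Pi W_T\|^2}{\|W_T\|^2}\le C\big(d^{-\delta/2}+d^{-c_1}\big)^2 .$$
This is the claimed bound. ∎

### A.4 Proofs of Theorem 2 and the corollaries

*Proof of Corollary 1.* A point mass has $\bar q=q$ and $Q_r^2=q^r$, which gives the formula. If $q\ge K^{-1/r}$, then $q^{r-1}\ge K^{-(r-1)/r}$. Otherwise $1/(Kq)\ge K^{-(r-1)/r}$. Apply Theorem 1(a) with $\varepsilon=\delta$. ∎

*Proof of Theorem 2.* (a) The law $\pi_K$ is supported in $[1/K,d^{-\delta}]\subseteq[d^{\delta-1},d^{-\delta}]$. It has an atom of mass $u_0=K^{-1/2}d^{\delta/2}\le1$ at $d^{-\delta}$. Hence
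$$
Q_1=K^{-1/2}\big(1+\log(1/u_0)\big)\le K^{-1/2}\log d,\qquad Q_{k-1}\ge u_0d^{-\delta(k-1)/2}=K^{-1/2}d^{-\delta(k-2)/2}.
$$
The first bound gives (A). Since $Q_r\le Q_1$, it also gives $\tau^2\le(1+\log^2d)/K$. Therefore
$$n_\star\le(1+\log^2d)\,d^{\delta(k-2)/(k-1)}\,n_K\le d^\delta n_K .$$
Apply Theorem 1(b) with $\varepsilon=\delta/2$.

(b) Every law satisfies $Q_{k-1}\le Q_r\le\tau$. Using $\tau^2\ge1/K$, we get $n_\star\ge d^{k-1}(\tau^2)^{(k-2)/(k-1)}\ge n_K$. Apply Theorem 1(a) with $\varepsilon=\delta$.

(c) This is Corollary 1, because $K^{1/r-1/(k-1)}n_K=d^{k-1}K^{-(r-1)/r}$.

For the last statement, a point mass satisfies (A) if $r=1$ or $q\le1/K$. It satisfies (B) if $q>1/K\ge d^{\delta-1/2}$. ∎

The token counts in Section 4.1 follow from the same formulas. In $n$ steps the encoder reads $nKd\,\mathbb E_\pi q$ tokens in expectation. Under $\pi_K$ we have $\mathbb Eq\le2K^{-1/2}d^{-\delta/2}\le K^{-1/2}$. For $n\le d^{2\delta}n_K$, the count is therefore at most $d^{k+2\delta}K^{-(k-3)/(2k-2)}$. For a fixed ratio, Corollary 1 gives $d^{-\delta}n_\star Kqd\ge d^{k-\delta}$.

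*Proof of Corollary 2.* Here $r=1$, so every law on $[d^{\delta-1},1-\delta]$ is admissible, and $n_\star\ge d^2Q_1^2/\mathbb Eq$. A point mass has $Q_1^2=\mathbb Eq$. A uniform law with upper endpoint $q_+$ has $Q_1\ge\frac23\sqrt{q_+}$ and $\mathbb Eq\le q_+$. In both cases $n_\star\ge\frac49d^2$, and Theorem 1(a) with $\varepsilon=\delta/2$ gives (a). Part (b) follows from Theorem 2(a), since $d^{2+2\delta}K^{-1/2}\le d^{3/2+3\delta}$. ∎

*Proof of Corollary 3.* The power mean $\bar q$ lies between the extreme values of $q$, so its point mass satisfies (B). Passing to this point mass preserves $\bar q$ and replaces $Q_r^2$ by $\bar q^{\,r}$. For even $k$, Jensen's inequality gives $\bar q^{\,r}=Q_1^{2r}\le Q_r^2$. For odd $k$ and $r=k-1$, we have $\bar q^{\,r}=Q_r^2$. ∎
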